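# Minimax-Optimal Diffusion Policy Updates from Importance-Weighted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An online diffusion policy must be fitted to a target distribution from which no samples are available. Importance sampling score matching (ISSM) does this by reweighting $N$ samples from another distribution. For bounded weights, Zhang, Balim and Li (2026) bound the statistical part of its squared total variation error by $d\exp(\frac34D_4)/\sqrt N$, where $d$ is the action dimension and $D_q$ is the Rényi divergence between the two distributions. We improve this term to $\exp(D_2)/N$, up to the entropy of the score class and logarithms. The sampler and its discretization error are unchanged, and we need no bound on the weights and no growth condition on the scores. We first find the exact rate of ISSM with weight clipping: under a $q$-th moment condition on the weights it is $N^{-(1-1/q)}$. We then introduce the importance sampling score tournament (ISST), which attains $N^{-2(1-1/q)}$ for every $q\in(1,2]$ without knowing $q$. A lower bound shows that ISST is minimax optimal up to logarithms.

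## 1 Introduction

Diffusion models [Ho et al., 2020] can place mass on several distant actions at once, which makes them useful policies in reinforcement learning. Softmax policy gradient methods multiply the current policy by an exponential of the critic. With a diffusion policy, each such update is a learning problem: the agent can sample its old policy and evaluate the multiplier, and must produce the scores of the new policy.

A natural solution is to reweight the denoising loss [Ma et al., 2025]. Zhang, Balim and Li [2026], hereafter ZBL, build a cooperative multi-agent algorithm on this idea, which they call ISSM. Their main guarantee (Theorem 4.1 there) is that, with $H$ denoising steps and $N$ samples from $\tilde p$,

$$D_{\rm TV}^2(\pi^\star,\pi^{\hat\theta})\le C\left(\frac{d^2\log^6H}{H^2}+\frac{d\exp\big(\frac34D_4(\pi^\star\|\tilde p)\big)}{\sqrt N}\right).\tag{1}$$

Here $C$ hides logarithms and depends on the complexity of the score class, a linear-growth constant, and the largest weight. This bound requires about $d^2/\varepsilon^4$ samples for accuracy $\varepsilon$.

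Faster rates are known when samples come from the target itself. Oko et al. [2023], Yakovlev and Puchkin [2025] and Zhu [2026] obtain them for network classes with bounded envelopes. Gupta et al. [2024] allow general classes at a cost linear in $d$. Kumar et al. [2025] use a martingale decomposition to nearly remove $d$, under Lipschitz and hypercontractivity assumptions and with a training step size of order $d^{-3}$. For reweighted samples, Mandal et al. [2026] give guarantees through Wasserstein distances, with exponents that deteriorate with $d$. The effect of heavy-tailed weights has been studied for bounded losses [Cortes et al., 2010] and for a single integral [Block and Shetty, 2026]. These results do not determine how accurate a weighted diffusion update can be, or whether reweighting the loss achieves that accuracy.

**Contributions.** We answer both questions.

- First (Section 3), we determine the rate of ISSM. For weights bounded by $c_w$, the statistical term of the unmodified algorithm improves from $d/\sqrt N$ to $c_w/N$. With only $q$ moments, clipping gives $N^{-(1-1/q)}$, and an example with rare modes shows that no clipping level does better.
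- Then (Section 4.1), we propose ISST, which compares denoising losses in pairs and normalizes their difference along each trajectory. Its statistical term is $\exp(D_2)/N$. The part of the error due to weight evaluations vanishes as $\tilde p$ approaches $\pi^\star$.
- Finally (Section 4.2), we prove matching lower bounds for all estimators.

| Condition on the weights | ZBL | ISSM, best clipping (tight) | ISST (minimax) |
|---|---|---|---|
| bounded | $d\,N^{-1/2}$ | $N^{-1}$ | $N^{-1}$ |
| bounded fourth moment only | not covered | $N^{-3/4}$ | $N^{-1}$ |
| bounded second moment only | not covered | $N^{-1/2}$ | $N^{-1}$ |
| bounded $q$-th moment, $1<q<2$ | not covered | $N^{-(1-1/q)}$ | $N^{-2(1-1/q)}$ |

*Table 1: Statistical term of the squared total variation error, omitting class entropy and logarithms.*

*Notations.* We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The map $\operatorname{clip}_B$ is the projection onto $[-B,B]$. The symbols $\lesssim$ and $\gtrsim$ hide only constants depending on the exponents $c_0,c',c''$ of Section 2.2. They hide no logarithms.

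## 2 Preliminaries

### 2.1 Importance-Weighted Policy Updates

Fix an agent, a state and an epoch. Actions lie in a closed set $\mathcal A\subseteq\{a\in\mathbb R^d:\|a\|\le c_b\}$. The target $\pi^\star$ is absolutely continuous with respect to the sampling distribution $\tilde p$, with weight $w=d\pi^\star/d\tilde p$. In the softmax update, $\tilde p$ is the previous policy and $w\propto\exp(\frac{\eta}{1-\gamma}\hat Q)$, where $\hat Q$ is the critic, $\eta$ the learning rate and $\gamma$ the discount factor.

For $q\in(1,\infty]$ we measure the size of the update by
$$\chi_q:=\|w-1\|_{L^q(\tilde p)}.$$
In terms of the Rényi divergences $D_q=\frac1{q-1}\log\mathbb E_{\tilde p}w^q$, we have $1+\chi_2^2=e^{D_2}$ and $\chi_q\le1+e^{(1-1/q)D_q}$.

### 2.2 Denoising Diffusion Probabilistic Model

We use the schedule and sampler of ZBL. With $\nu=c''\log H/H$, let
$$\beta_1=H^{-c'},\qquad\beta_{\tau+1}=\nu\min\{\beta_1(1+\nu)^\tau,1\},\qquad\alpha_\tau=1-\beta_\tau,\qquad\bar\alpha_\tau=\prod_{h\le\tau}\alpha_h.$$

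*The forward process* is $X_\tau=\sqrt{\alpha_\tau}X_{\tau-1}+\sqrt{\beta_\tau}\,e_\tau$, with independent $e_\tau\sim\mathcal N(0,I)$. Thus $X_\tau=\sqrt{\bar\alpha_\tau}X_0+\sqrt{1-\bar\alpha_\tau}\,\epsilon_\tau$ with $\epsilon_\tau\sim\mathcal N(0,I)$. Let $p_\tau$ be the density of $X_\tau$ when $X_0\sim\pi^\star$.

*The reverse process* with score network $s^\theta$ starts from $X_H\sim\mathcal N(0,I)$ and draws
$$X_{\tau-1}\sim\mathcal N\Big(\frac{X_\tau+\beta_\tau s^\theta_\tau(X_\tau)}{\sqrt{\alpha_\tau}},\ \frac{\beta_\tau}{\alpha_\tau}I\Big).$$
The policy $\pi^\theta$ is the law of the projection of $X_0$ onto $\mathcal A$. The denoising loss of an action is
$$l^\theta(a)=\sum_{\tau=1}^H\beta_\tau\,\mathbb E\Big[\Big\|s^\theta_\tau(X_\tau)+\frac{\epsilon_\tau}{\sqrt{1-\bar\alpha_\tau}}\Big\|^2\,\Big|\,X_0=a\Big].$$
ZBL print a minus sign inside the norm. The plus sign is the one for which the true score minimizes the population loss.

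Fix any constant $c_0\ge1$. We take $c'\ge2c_0+34$ and $c''\ge8c'$, both sufficiently large.

**Assumption 2.1.**

(i) *Expressiveness.* Some $\theta^\star\in\Theta$ satisfies $s_\tau^{\theta^\star}=\nabla\log p_\tau$ for all $\tau\in[H]$.

(ii) *Complexity.* There is a finite $\tilde\Theta\subseteq\Theta$ such that each $\theta\in\Theta$ has some $\tilde\theta\in\tilde\Theta$ with $\sup_{\tau,x}\|s_\tau^\theta(x)-s_\tau^{\tilde\theta}(x)\|\le H^{-5}$.

(iii) *Polynomial scale.* $c_b\le H^{c_0}$, and $\pi^\star$ has a density with $D_{\rm TV}(\pi^\star,\pi^\star(\cdot-z))\le H^{c_0}\|z\|$ for all $z\in\mathbb R^d$.

For a failure probability $\delta\in(0,1)$, put
$$\Lambda:=\log(8|\tilde\Theta|/\delta).$$

Parts (i) and (ii) follow from the assumptions that ZBL use, which give $\log|\tilde\Theta|\le c_1\log(c_1H^5)$ for their complexity constant $c_1$. Some regularity as in (iii) is necessary, since the sampler never produces an atom inside $\mathcal A$. For this purpose, the one-step denoising lemma of ZBL assumes that $\nabla\log\pi^\star$ is Lipschitz. Our condition is weaker. A density with Fisher information $J$ satisfies it with constant $\sqrt J/2$, and discontinuous densities such as the uniform law on a box are allowed.

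We do not use their condition $\|s_\tau^\theta(x)\|\le c_2(1+\|x\|)$. This matters for the size of the bound. For a compactly supported target, the true score at $\tau=1$ grows like $\|x\|/\beta_1$, which forces $c_2\ge H^{c'}$.

## 3 The Exact Rate of Importance Sampling Score Matching

### 3.1 A Fast Rate

Given independent $a_1,\dots,a_N\sim\tilde p$ and a clipping level $M>0$ [Ionides, 2008], ISSM returns
$$\hat\theta_M\in\arg\min_{\theta\in\Theta}\ \frac1N\sum_{j=1}^N\big(w(a_j)\wedge M\big)\,l^\theta(a_j).$$
If $w\le c_w$, then $M=c_w$ gives exactly the estimator of ZBL.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $\delta\ge1/H$. With probability at least $1-\delta$,*
$$D^2_{\rm TV}(\pi^\star,\pi^{\hat\theta_M})\lesssim\frac{d^2\log^6H}{H^2}+\mathbb E_{\tilde p}(w-M)_++\frac{M\Lambda}{N}.$$
*For $\delta<1/H$, the same holds with $\Lambda$ replaced by $\Lambda+d\log H\log(2/\delta)$.*

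For the estimator of ZBL, the statistical term is $c_w\Lambda/N$. For unbounded weights, take $M=1+\chi_q(N/\Lambda)^{1/q}$. The inequality $(x-t)_+\le x^qt^{1-q}$, for $x\ge0$ and $t>0$, then gives a statistical term of order
$$\frac\Lambda N+\chi_q\Big(\frac\Lambda N\Big)^{1-1/q}.\tag2$$

The proof uses the fact that the summed denoising loss is a negative log-likelihood of the noising trajectory. We adapt the exponential-moment analysis of maximum likelihood [Zhang, 2006] to it. Applied directly, that analysis would pay the trajectory-level KL error, of order $d/H$, in the squared distance. Lemmas C.2 and C.4 keep this cost at $d^2/H^2$.

### 3.2 A Rare-Mode Example

The rate (2) is slower than $1/N$ for every finite $q$. To see why, let the target put total mass $m$ on modes that $\tilde p$ rarely visits. Most of these modes are missing from the sample. A competing model can delete the missing modes and move their mass to the common actions, gaining about $m$ in log-likelihood. It can then spend this gain on distorting the common actions. A distortion of size $t$ costs only about $t^2$, so ISSM accepts an error of $\sqrt m$ although only mass $m$ was unobserved.

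**Theorem 3.2.** *Let $q\in(1,\infty]$, $\chi\ge0$, $d\ge1$, $K\in[N]$ and $H\ge(2Nd)^C$, where $C$ is a sufficiently large constant. There is an instance satisfying Assumption 2.1, with $|\Theta|\le2^{K+1}$ and $\chi_q\le\chi$, on which the following holds with probability at least $3/4$. For every $M>0$ simultaneously, including no clipping,*
$$D_{\rm TV}^2(\pi^\star,\pi^{\hat\theta_M})\gtrsim1\wedge\Big\{\frac KN+\chi\Big(\frac KN\Big)^{1-1/q}\Big\}.$$

At constant confidence, (2) is therefore sharp in $N$, $\chi_q$ and the class entropy. A faster rate requires a different criterion.

## 4 Importance Sampling Score Tournament

### 4.1 The Estimator

**Algorithm Design.** The example exploits the quadratic growth of the loss in the score error. We build a comparison between two models whose mean grows linearly instead.

Along a forward trajectory, write $u_\tau^\theta=\sqrt{\beta_\tau}\,s^\theta_\tau(X_\tau)$. For two parameters $\theta,\theta'$, let $V_\tau=\sum_{h=\tau}^H\|u_h^\theta-u_h^{\theta'}\|^2$ be their disagreement from step $H$ down to step $\tau$. Define
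$$f_{\theta,\theta'}=\operatorname{clip}_B\left(\sum_{\tau=1}^H\frac{\|u^\theta_\tau+e_\tau\|^2-\|u_\tau^{\theta'}+e_\tau\|^2}{\max\{H^{-1},\sqrt{V_\tau},V_\tau\}}\right),\qquad B=6\log H.\tag3$$
The numerator is a difference of denoising losses. The denominator depends only on $X_\tau,\dots,X_H$, so it preserves the martingale structure of the noise. Note that $f_{\theta,\theta'}=-f_{\theta',\theta}$.

We count separately the number $N'$ of sampled actions and the number $N\le N'$ of weight evaluations. The setting of (1) is $N'=N$.

> **Algorithm 1: Importance Sampling Score Tournament (ISST)**
>
> 1. Draw independent $a_1,\dots,a_{N'}\sim\tilde p$ and one forward trajectory from each. Write $f(j)$ for the value of a function $f$ on trajectory $j$.
> 2. Evaluate $w(a_1),\dots,w(a_N)$ up to a common positive factor. Let $k=\lceil\log(8/\delta)\rceil$. Obtain $\omega_j$ by projecting $w(a_j)$ onto the interval between the $k$-th smallest and the $k$-th largest of these weights.
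> 3. With the convention $0/0=0$, set
> $$\hat{\mathbb E}f=\frac{\sum_{j\le N}\omega_jf(j)}{\sum_{j\le N}\omega_j}-\frac1N\sum_{j\le N}f(j)+\frac1{N'}\sum_{j\le N'}f(j).$$
> 4. Return $\hat\theta\in\arg\min_{\theta\in\tilde\Theta}\max_{\theta'\in\tilde\Theta}\hat{\mathbb E}f_{\theta,\theta'}$.

Several ingredients are borrowed. Selection by antisymmetric comparisons follows Baraud et al. [2017], and normalization by a running sum of squares is the device of AdaGrad [Duchi et al., 2011]. Line 2 is winsorization [Orenstein, 2018; Lugosi and Mendelson, 2021], and line 3 uses a standard control variate. The classical route to total variation guarantees [Yatracos, 1985] needs the probabilities of sets on which one model density exceeds another, which a diffusion model does not provide directly. The new ingredient is the statistic (3), which needs only score evaluations on noised samples.

**Theoretical Guarantee.** Our main result is the following.

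**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $q\in(1,2]$, $\delta\in(0,1)$ and $N'\ge N\ge2\lceil\log(8/\delta)\rceil$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$D^2_{\rm TV}(\pi^\star,\pi^{\hat\theta})\lesssim\frac{d^2\log^6H}{H^2}+\log^2H\left\{\chi_q^2\Big(\frac\Lambda N\Big)^{2-2/q}+\frac\Lambda{N'}\right\}.$$
*In particular, for $N'=N$,*
$$D^2_{\rm TV}(\pi^\star,\pi^{\hat\theta})\lesssim\frac{d^2\log^6H}{H^2}+\frac{\exp\big(D_2(\pi^\star\|\tilde p)\big)\,\Lambda\log^2H}{N}.\tag4$$

Since $D_2\le D_4$, the statistical term of (4) is, up to entropy and logarithms, at most the square of that in (1) with the factor $d$ removed. The algorithm does not use $q$, $\chi_q$ or the normalizing constant of the weights.

The theorem also shows that small updates need few critic evaluations, which (1) cannot show because $e^{3D_4/4}\ge1$. For $n$ agents with rewards in $[r_{\min},r_{\max}]$, ZBL analyze the learning rate $\eta=(1-\gamma)^2/(2n(r_{\max}-r_{\min}))$. If $\hat Q$ takes values in an interval of length $(r_{\max}-r_{\min})/(1-\gamma)$, then $\chi_2\le e^{1/(2n)}-1\le1/n$. Statistical accuracy $\varepsilon$ is then reached with
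$$N'\asymp\frac{\Lambda\log^2H}{\varepsilon^2}\ \text{ actions},\qquad N\asymp\frac{\Lambda\log^2H}{n^2\varepsilon^2}+\log\frac8\delta\ \text{ critic evaluations}.$$
The bound (1) requires about $d^2/\varepsilon^4$ of each.

### 4.2 Minimax Optimality

An estimator is any randomized rule that sees the score class, the $N'$ actions and the first $N$ exact weights, and outputs a distribution.

**Theorem 4.2.** *Let $d\ge1$, $1\le K\le N\le N'$ and $H\ge(2Nd)^C$, where $C$ is a sufficiently large constant. Fix any estimator $\hat\pi$. For each statement below, there is an instance satisfying Assumption 2.1 with $|\Theta|\le2^K$ on which the stated inequality holds with probability at least $1/7$.*

*(a) Given $q\in(1,2]$ and $\chi\ge0$, the instance has $\chi_q\le\chi$, and*
$$D_{\rm TV}^2(\pi^\star,\hat\pi)\gtrsim1\wedge\Big\{\chi^2\Big(\frac KN\Big)^{2-2/q}+\frac K{N'}\Big\}.$$

*(b) Given $c_w\ge1$, the instance has $w\le c_w$, and $D_{\rm TV}^2(\pi^\star,\hat\pi)\gtrsim1\wedge(c_wK/N')$.*

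Part (a) matches both statistical terms of Theorem 4.1 up to $\log^2H$. Part (b) shows that the rate $c_w\Lambda/N$ of ISSM is optimal when only a bound on the weights is assumed.

## 5 Conclusions & Limitations

Reweighting the denoising loss is statistically optimal under a uniform bound on the weights, but loses a polynomial factor under a moment bound. Normalized pairwise comparisons remove this loss. They reduce the sample size of a policy update from $d^2/\varepsilon^4$ to $e^{D_2}/\varepsilon^2$, up to entropy and logarithms.

**Limitations.** The results are statistical. We do not give an efficient algorithm for the saddle-point problem in Algorithm 1. The discretization term comes from Li and Yan [2024] and is not improved. As in (1), the guarantee concerns one update at one state, and we do not show that Assumption 2.1 persists across epochs. We do not know whether the factor $\log^2H$ is necessary for ISST.

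## References

- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly d-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- A. Block, A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- C. Cortes, Y. Mansour, M. Mohri. Learning bounds for importance weighting. *NeurIPS*, 2010.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. *NeurIPS*, 2024.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
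- E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
- S. Kumar, D. Nagaraj, P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354, 2025.
- E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.
- G. Li, Y. Yan. O(d/T) convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.
- G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- H. Ma, T. Chen, K. Wang, N. Li, B. Dai. Efficient online reinforcement learning for diffusion policy. *ICML*, 2025.
- H. Mandal et al. Generating DDPM-based samples from tilted distributions. arXiv:2604.03015, 2026.
- K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
- P. Orenstein. Robust importance sampling with adaptive winsorization. arXiv:1810.11130, 2018.
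- K. Yakovlev, N. Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662, 2025.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- Y. Zhang, H. Balim, N. Li. Decentralized diffusion policy learning for enhanced exploration in cooperative multi-agent reinforcement learning. arXiv:2605.07101, 2026.
- Q. Zhu. Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851, 2026.

## A Theoretical Results for Section 3

The following conventions apply to all appendices. We assume that $H$ exceeds a large constant and that $d\log^3H\le H$. Otherwise the upper bounds are trivial, and both conditions hold automatically in the lower bounds.

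Let $\mathbb P^\star$ be the law of the forward trajectory with $X_0\sim\pi^\star$. Expectations of trajectory variables refer to this law unless marked otherwise. Let $\mathbb P^\theta$ be the law of the reverse process before projection. Put $\mathcal F_\tau=\sigma(X_\tau,\dots,X_H)$, which grows as $\tau$ decreases, and $\kappa_\tau=\beta_\tau/(1-\bar\alpha_\tau)$.

Gaussian regression gives
$$e_\tau=\sqrt{\kappa_\tau}\,\epsilon_\tau+G_\tau,\qquad G_\tau\sim\mathcal N(0,(1-\kappa_\tau)I)\text{ independent of }(X_0,\mathcal F_\tau).\tag5$$
Consequently,
$$l^\theta(a)=\mathbb E\Big[\sum_\tau\|u_\tau^\theta+e_\tau\|^2\,\Big|\,X_0=a\Big]-d\sum_\tau(1-\kappa_\tau).\tag6$$
By Tweedie's formula, $u^\star_\tau:=u_\tau^{\theta^\star}=-\mathbb E[e_\tau\mid\mathcal F_\tau]$. The true scores have linear growth, so $l^{\theta^\star}$ is finite. Define
$$\xi_\tau=-e_\tau-u^\star_\tau,\qquad\Delta_\tau^\theta=u_\tau^\theta-u_\tau^\star,\qquad V^\theta=\sum_\tau\|\Delta^\theta_\tau\|^2,\qquad\mathcal E(\theta)=\mathbb E\big[1\wedge\sqrt{V^\theta}\big].$$
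Lemma C.2 splits $\xi_\tau=\zeta_\tau+r_\tau$ into a sub-Gaussian martingale difference and a small remainder. Lemma C.4 reduces the upper bounds to bounding $\mathcal E(\hat\theta)$.

### A.1 Proof of Theorem 3.1

**Step 1: Lower bound on the excess loss.** Let $\theta\in\Theta$, with nearby cover element $\tilde\theta$. Then $\eta_\tau:=\Delta^\theta_\tau-\Delta_\tau^{\tilde\theta}$ has norm at most $H^{-5}$. We use the inequalities
$$\|\Delta^{\tilde\theta}_\tau+\eta_\tau\|^2\ge\tfrac12\|\Delta^{\tilde\theta}_\tau\|^2-\|\eta_\tau\|^2,\qquad2\langle\Delta^{\tilde\theta}_\tau,r_\tau\rangle\le\tfrac14\|\Delta_\tau^{\tilde\theta}\|^2+4\|r_\tau\|^2.$$
They give, on every trajectory,
$$\sum_\tau\big(\|u_\tau^\theta+e_\tau\|^2-\|u_\tau^\star+e_\tau\|^2\big)=\sum_\tau\big(\|\Delta_\tau^\theta\|^2-2\langle\Delta_\tau^\theta,\xi_\tau\rangle\big)\ge Y^{\tilde\theta}-R,$$
where
$$Y^{\tilde\theta}=\tfrac14V^{\tilde\theta}-2S^{\tilde\theta},\qquad S^{\tilde\theta}=\sum_\tau\langle\Delta^{\tilde\theta}_\tau,\zeta_\tau\rangle,\qquad R=\sum_\tau\big(4\|r_\tau\|^2+2H^{-5}\|\xi_\tau\|+H^{-10}\big).$$
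The remainder $R$ does not depend on $\theta$. The sub-Gaussian norm of $\|\xi_\tau\|$ is $\lesssim\sqrt d$, so Lemma C.2(b) gives $\|R\|_{L^2}\lesssim H^{-3}$ and $\|R\|_{\psi_1}\lesssim d\log H$.

Set $y_{\tilde\theta}(a)=-\log\mathbb E[e^{-Y^{\tilde\theta}/64}\mid X_0=a]$ and $\bar R(a)=\mathbb E[R\mid X_0=a]$. By (6) and Jensen's inequality, for $\pi^\star$-almost every $a$ and all $\theta$,
$$l^\theta(a)-l^{\theta^\star}(a)\ge64\,y_{\tilde\theta}(a)-\bar R(a).\tag7$$

**Step 2: Exponential moment.** Dropping the superscript $\tilde\theta$, the AM–GM inequality gives
$$e^{-Y/64}\le\tfrac12e^{S/16-V/256}+\tfrac12e^{-V/256}.$$
The first exponential has mean at most $1$, by Lemma C.2(a) with $g_\tau=\Delta_\tau/16$. Also $1-e^{-V/256}\ge(1\wedge V)/512$. Hence
$$\mathbb E_{\pi^\star}e^{-y_{\tilde\theta}}\le1-\phi(\tilde\theta),\qquad\phi(\tilde\theta):=\frac{\mathbb E[1\wedge V^{\tilde\theta}]}{1024}.$$

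**Step 3: Concentration under clipped weights.** Let $v=(w\wedge M)/M\in[0,1]$ and $t=\mathbb E_{\tilde p}(w-M)_+$. Then $v\le w/M$ and $\mathbb E_{\tilde p}v=(1-t)/M$. Terms with $v=0$ are read as zero. By convexity, $e^{-vy}\le1-v+ve^{-y}$, so
$$\mathbb E_{\tilde p}\,e^{-vy_{\tilde\theta}}\le1+\frac{t-\phi(\tilde\theta)}M.$$
By Chernoff's inequality and a union bound, with probability at least $1-\delta/2$, every $\tilde\theta\in\tilde\Theta$ satisfies
$$\sum_jv(a_j)y_{\tilde\theta}(a_j)\ge\frac NM\big(\phi(\tilde\theta)-t\big)-\Lambda.$$
Now let $\tilde\theta$ be the cover element of $\hat\theta_M$. The empirical loss of $\hat\theta_M$ is at most that of $\theta^\star$, so (7) yields
$$\phi(\tilde\theta)\le t+\frac{M\Lambda}N+\frac{\hat R}{64},\qquad\hat R:=\frac MN\sum_jv(a_j)\bar R(a_j).\tag8$$

**Step 4: The remainder.** The mean of $\hat R$ is at most $\mathbb ER\lesssim H^{-3}$. If $\delta\ge1/H$, Markov's inequality gives $\hat R\lesssim H^{-2}$ with probability at least $1-\delta/2$.

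For general $\delta$, choose $\lambda\asymp1/(d\log H)$ with $\mathbb Ee^{2\lambda R}\le2$. Convexity, Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_{\tilde p}e^{\lambda v\bar R}\le1+\frac{\mathbb E[e^{\lambda R}-1]}M\le1+\frac{\lambda\,\mathbb E[Re^{\lambda R}]}M\le1+\frac{\sqrt2\lambda\|R\|_{L^2}}M.$$
Thus $\hat R\lesssim H^{-3}+Md\log H\log(2/\delta)/N$ with probability at least $1-\delta/2$.

Finally, $\mathcal E(\hat\theta_M)\le\mathcal E(\tilde\theta)+H^{-4}$ and $\mathcal E(\tilde\theta)^2\le1024\,\phi(\tilde\theta)$. Combining (8) with Lemma C.4 proves the theorem. ∎

### A.2 Proof of Theorem 3.2

**Step 1: Mixtures of bumps.** Place $2K+2$ cubes of side $s=1/(2K+2+d)$ in a row inside the unit ball $\mathcal A$, and call them cells. On each cell, put a translate of the density $\prod_{i=1}^d\frac2s\cos^2(\pi x_i/s)$ on $[-s/2,s/2]^d$. Every distribution below is a mixture of these bumps, so it is determined by its cell masses. Density ratios are constant on each cell.

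Every such mixture has Fisher information $J=4\pi^2d/s^2$. It therefore satisfies Assumption 2.1(iii) when $H\ge(2Nd)^C$. We identify a mixture $\mu$ with the parameter whose scores are the true scores of $\mu$. A finite class is its own cover.

Let $\mathbb P^\star_\mu$ be the forward law started from $\mu$, and define
$$\Gamma_\mu(a)=\mathbb E\Big[\log\frac{d\mathbb P^\star_\mu}{d\mathbb P^\mu}\,\Big|\,X_0=a\Big].$$
Writing out the Gaussian transition densities and using (6) gives, wherever $\mu(a)>0$,
$$\tfrac12l^\mu(a)=-\log\mu(a)+\Gamma_\mu(a)+c(a),\tag9$$
where $c(a)$ does not depend on $\mu$.

For any $P\ll P'$, the negative part of $\log(dP/dP')$ has $P$-mean at most $D_{\rm TV}(P,P')$. By Pinsker's inequality, $\mathbb E_P|\log(dP/dP')|\le D_{\rm KL}(P\|P')+\sqrt{2D_{\rm KL}(P\|P')}$. Lemma C.3 gives $D_{\rm KL}(\mathbb P_\mu^\star\|\mathbb P^\mu)\lesssim H^{-1/2}$, and so
$$\mathbb E_\mu|\Gamma_\mu|\lesssim H^{-1/4}.\tag{10}$$

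**Step 2: The instance.** Use two common cells $U_+,U_-$ and $K$ rare cells. Set
$$p=\frac K{16N},\qquad m=\frac12\wedge\Big(p+\frac\chi2p^{1-1/q}\Big),\qquad t=\frac{\sqrt m}2.$$
Let $\tilde p$ give mass $p/K$ to each rare cell and $(1-p)/2$ to each common cell. Define $\pi^\star$ in the same way, with $m$ in place of $p$. Then
$$\chi_q\le(m-p)\big(p^{1/q-1}+(1-p)^{1/q-1}\big)\le2(m-p)p^{1/q-1}\le\chi.$$

For $I\subseteq[K]$ with $|I|\ge K/2$ and $b\in\{\pm1\}$, define a competitor $\mu_{I,b}$ as follows. It gives mass $0$ to the rare cells in $I$ and $m/K$ to each other rare cell. It splits the remaining mass between $U_b$ and $U_{-b}$ in proportions $(1+t)/2$ and $(1-t)/2$.

Let $\Theta$ consist of $\pi^\star$ and all competitors, so that $|\Theta|\le2^{K+1}$. The common cells carry mass at least $1/2$, which gives $D_{\rm TV}(\pi^\star,\mu_{I,b})\ge t/4$. Apply Lemma C.4 with target $\mu_{I,b}$ and its own scores. Since $m\ge1/(16N)$ and $H\ge(2Nd)^C$,
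$$D_{\rm TV}(\pi^\star,\pi^{\mu_{I,b}})\ge\frac t8=\frac{\sqrt m}{16}.\tag{11}$$

**Step 3: A competitor has larger likelihood.** The expected number of samples in rare cells is $K/16$. With probability at least $7/8$, there are fewer than $K/2$ of them. Condition on the cell labels of all samples, on this event.

Let $I$ be the set of unvisited rare cells, let $U_b$ be a most visited common cell, and put $\mu=\mu_{I,b}$. At least $N/2$ samples lie in common cells. The total mass of those cells under $\mu$ is at least $(1+m/2)(1-m)$. The average of $\log(\mu/\pi^\star)$ over these samples is therefore at least
$$\log\Big(1+\frac m2\Big)+\frac12\log\Big(1-\frac m4\Big)\ge\frac{7m}{16}-\frac m7\ge\frac m4.$$
On visited rare cells, $\mu=\pi^\star$.

For any $M$, rescale the clipped weights $v_j$ so that they equal $1$ on common cells. All of them then lie in $[1,16N]$, and
$$\sum_jv_j\log\frac{\mu(a_j)}{\pi^\star(a_j)}\ge\frac{Nm}8\ge\frac1{128}.\tag{12}$$

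**Step 4: The same competitor has smaller loss.** Given the labels, $\mu$ is fixed and each $a_j$ follows the bump of its cell. Every visited cell has mass at least $1/(16N)$ under both $\mu$ and $\pi^\star$. By (10), the variable
$$16N\sum_j\big(|\Gamma_\mu(a_j)|+|\Gamma_{\pi^\star}(a_j)|\big)$$
has conditional mean $\lesssim N^3H^{-1/4}$. For $C$ large, it is below $1/128$ with conditional probability at least $7/8$.

In that case, (9) and (12) give $\sum_jv_j(l^\mu(a_j)-l^{\pi^\star}(a_j))<0$ for every $M$. So with probability at least $3/4$, every minimizer for every $M$ is a competitor. The bound (11) completes the proof. ∎

## B Theoretical Results for Section 4

### B.1 Proof of Theorem 4.1

Let $\theta^\circ\in\tilde\Theta$ be the cover element of $\theta^\star$. Write $u_\tau^{\theta^\circ}=u_\tau^\star+\eta_\tau$, so that $\|\eta_\tau\|\le H^{-5}$.

**Step 1: The mean of a comparison with $\theta^\circ$.** We show that, for a constant $C_1$ and all $\theta\in\tilde\Theta$,
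$$\mathbb Ef_{\theta,\theta^\circ}\ge\mathcal E(\theta)-C_1/H.\tag{13}$$
Let $A_\tau=u_\tau^\theta-u_\tau^{\theta^\circ}$ and $g_\tau=A_\tau/\max\{H^{-1},\sqrt{V_\tau},V_\tau\}$. Both are $\mathcal F_\tau$-measurable. Since $u_\tau^{\theta^\circ}+e_\tau=\eta_\tau-\xi_\tau$, the sum inside (3) equals
$$T=\sum_\tau\langle g_\tau,A_\tau\rangle-2S-2\sum_\tau\langle g_\tau,r_\tau-\eta_\tau\rangle,\qquad S:=\sum_\tau\langle g_\tau,\zeta_\tau\rangle.$$

The normalization has two effects. First, $\|A_\tau\|^2=V_\tau-V_{\tau+1}$ with $V_{H+1}=0$, so comparison with an integral gives
$$\sum_\tau\|g_\tau\|^2\le\int_0^\infty\frac{dv}{\max\{H^{-2},v,v^2\}}=2+2\log H=:\ell.$$
Second, $V_\tau\le V_1$ and $\sqrt{V_1}\ge\sqrt{V^\theta}-H^{-4}$, so
$$\sum_\tau\langle g_\tau,A_\tau\rangle\ge\min\{HV_1,\sqrt{V_1},1\}\ge(1\wedge\sqrt{V_1})-\frac1H\ge(1\wedge\sqrt{V^\theta})-\frac2H.$$

Put $U=(1\wedge\sqrt{V^\theta})-2S$. By Cauchy–Schwarz,
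$$T\ge U-\frac2H-2\sqrt\ell\,\Big[\Big(\sum_\tau\|r_\tau\|^2\Big)^{1/2}+H^{-4}\Big].$$
By Lemma C.2(b), the subtracted terms have mean $\lesssim1/H$. Clipping is nondecreasing and $1$-Lipschitz, so
$$\mathbb Ef_{\theta,\theta^\circ}\ge\mathbb E\operatorname{clip}_B(U)-O(1/H)\ge\mathbb EU-\mathbb E(U-B)_+-O(1/H).$$
Lemma C.2(a) gives $\mathbb ES=0$ and $\mathbb Ee^{-S}\le e^\ell$. The first fact gives $\mathbb EU=\mathcal E(\theta)$. The second, together with $x_+\le2e^{x/2}$, gives
$$\mathbb E(U-B)_+\le2e^{(1-B)/2}\,\mathbb Ee^{-S}\lesssim H^{-3}H^2=H^{-1}.$$
This proves (13).

**Step 2: Estimating the means.** Forward trajectories from $\pi^\star$ and from $\tilde p$ have density ratio $w(X_0)$. Apply Lemma C.5 to the $|\tilde\Theta|$ functions $f_{\theta,\theta^\circ}/B$. With probability at least $1-\delta$, all $\theta\in\tilde\Theta$ satisfy
$$\hat{\mathbb E}f_{\theta,\theta^\circ}\ge\mathcal E(\theta)-\varepsilon_0,\qquad\varepsilon_0\lesssim\frac1H+\log H\Big\{\chi_q\Big(\frac\Lambda N\Big)^{1-1/q}+\sqrt{\frac\Lambda{N'}}\Big\}.$$

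**Step 3: The tournament.** On this event, antisymmetry and $\mathcal E\ge0$ give $\max_{\theta'}\hat{\mathbb E}f_{\theta^\circ,\theta'}\le\varepsilon_0$. By the definition of $\hat\theta$,
$$\mathcal E(\hat\theta)-\varepsilon_0\le\hat{\mathbb E}f_{\hat\theta,\theta^\circ}\le\max_{\theta'}\hat{\mathbb E}f_{\hat\theta,\theta'}\le\varepsilon_0.$$
Thus $\mathcal E(\hat\theta)\le2\varepsilon_0$, and Lemma C.4 gives the first bound. The bound (4) is the case $q=2$, since $1+\chi_2^2=e^{D_2}$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: Assouad's argument.** Use the bumps of Section A.2, with cells labelled $0$ and $(i,\pm)$ for $i\in[K]$. We construct pairs $(\pi_z,\tilde p_z)$ indexed by $z\in\{\pm1\}^K$, and let $\Theta$ consist of the true scores of the $\pi_z$. Each family will have two properties, for some $g\ge0$:

1. $\pi_z(i,z_i)-\pi_z(i,-z_i)=g/K$ for every $i$.
2. If $z$ and $z'$ differ in one coordinate, the laws of the data are within total variation $1/2$.

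Let $\hat z_i$ be the sign of $\hat\pi(i,+)-\hat\pi(i,-)$, breaking ties arbitrarily, and let $W$ count the indices with $\hat z_i\ne z_i$. By property 1, $D_{\rm TV}(\pi_z,\hat\pi)\ge gW/(2K)$. By property 2, the mean of $W$ is at least $K/4$ for uniformly random $z$, and hence for some fixed $z$. Since $W\le K$, for that $z$ we have $W\ge K/8$ with probability at least $1/7$. On this event, $D_{\rm TV}(\pi_z,\hat\pi)\ge g/16$.

**Step 2: Rare modes.** Let $\tilde p_z=\tilde p$ give mass $1/(4N)$ to each cell $(i,\pm)$ and the rest to cell $0$. The union $A_z$ of the cells $(i,z_i)$ has mass $p=K/(4N)$. Define $\pi_z$ by
$$w=1-g+\frac gp\mathbf 1_{A_z},\qquad g=1\wedge\frac\chi2p^{1-1/q}.$$
Then $\chi_q\le2gp^{1/q-1}\le\chi$, and property 1 holds. If $z$ and $z'$ differ only at $i$, the data coincide unless one of the first $N$ actions falls in a cell $(i,\pm)$. This has probability at most $1/2$, which gives property 2.

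**Step 3: Bounded weights.** Let
$$\pi_z(i,\pm)=\frac{1\pm gz_i}{2K},\qquad g=\frac14\Big(1\wedge\sqrt{c_wK/N'}\Big).$$
Let $\tilde p_z$ equal $\pi_z/c_w$ on these cells, with the remaining mass on cell $0$. The weight is $0$ on cell $0$ and $c_w$ elsewhere, so it carries no information about $z$. For neighbouring $z,z'$, the KL divergence between the data laws is
$$\frac{N'}{c_wK}\,g\log\frac{1+g}{1-g}\le\frac{4N'g^2}{c_wK}\le\frac14.$$
Pinsker's inequality gives property 2, which proves (b).

When $c_w=1$, this family has $\chi_q=0$. Between it and the family of Step 2, choose the one with the larger $g$. This proves (a). ∎

## C Supporting Details

**Lemma C.1 (Schedule).** *We have $\kappa_\tau\le2\nu$ for $\tau\ge2$, and $\bar\alpha_H\le H^{-c''/2}$. In particular, $\sum_\tau\kappa_\tau\lesssim\log H$.*

*Proof.* Let $m_\tau=1\wedge\beta_1(1+\nu)^{\tau-1}$, so that $\beta_1=m_1$ and $\beta_\tau=\nu m_\tau$ for $\tau\ge2$. Since $m_{\tau-1}+\nu m_\tau\ge(1+\nu)m_{\tau-1}\ge m_\tau$, induction gives $\sum_{h\le\tau}\beta_h\ge m_\tau$. Hence $1-\bar\alpha_\tau\ge1-e^{-m_\tau}\ge m_\tau/2$, which proves the first claim. As $\log(1+\nu)\ge\nu/2$ and $c''\ge8c'$, we have $m_\tau=1$ for $\tau\ge H/4+1$. Thus $\bar\alpha_H\le e^{-\nu H/2}$. ∎

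Below, $\|Z\|_{\psi_i}=\inf\{t>0:\mathbb E\exp(\|Z\|^i/t^i)\le2\}$ for $i=1,2$. Conditional expectation does not increase these norms.

**Lemma C.2 (Noise decomposition).** *After adding independent randomness to $\mathcal F_0$, we can write $\xi_\tau=\zeta_\tau+r_\tau$, with both terms $\mathcal F_{\tau-1}$-measurable, so that the following hold.*

*(a) $\mathbb E[\zeta_\tau\mid\mathcal F_\tau]=0$, and for any $\mathcal F_\tau$-measurable vectors $g_\tau$,*
$$\mathbb E\exp\Big(\sum_\tau\big(\langle g_\tau,\zeta_\tau\rangle-\|g_\tau\|^2\big)\Big)\le1.$$

*(b) The variable $\sum_\tau\|r_\tau\|^2$ has $L^2$ norm $\lesssim H^{-3}$ and $\psi_1$ norm $\lesssim d\log H$.*

*(c) $\mathbb E\,D_{\rm TV}\big(\mathrm{Law}(-e_1\mid X_1),\mathcal N(u_1^\star,I)\big)\lesssim1/H$.*

*Proof.* **Step 1: The steps $\tau\ge2$.** Split $-\sqrt{\kappa_\tau}\epsilon_\tau=b'_\tau+b_\tau$, where
$$b_\tau=-\sqrt{\kappa_\tau}\,\epsilon_\tau\mathbf 1\{\kappa_\tau\|\epsilon_\tau\|^2>1\},\qquad\|b'_\tau\|\le1.$$
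By (5),
$$\xi_\tau=\big(-G_\tau+b'_\tau-\mathbb E[b'_\tau\mid\mathcal F_\tau]\big)+\big(b_\tau-\mathbb E[b_\tau\mid\mathcal F_\tau]\big).$$
Let $\zeta_\tau$ and $r_\tau$ be the conditional expectations of the two brackets given $\mathcal F_{\tau-1}$. They sum to $\xi_\tau$, because $\xi_\tau$ is $\mathcal F_{\tau-1}$-measurable.

Given $\mathcal F_\tau$, the variables $G_\tau$ and $b'_\tau$ are independent. Jensen's inequality and Hoeffding's lemma therefore give
$$\mathbb E[e^{\langle g,\zeta_\tau\rangle}\mid\mathcal F_\tau]\le e^{\|g\|^2/2}e^{\|g\|^2/2}=e^{\|g\|^2}\qquad(g\in\mathbb R^d).\tag{14}$$
Using $x^4\lesssim e^{x^2/8}$, $\mathbb Ee^{\|\epsilon_\tau\|^2/4}=2^{d/2}$ and Lemma C.1,
$$\mathbb E\|b_\tau\|^4\lesssim2^{d/2}e^{-1/(16\nu)}\le H^{-8}.$$
The last inequality holds because $d\le H/\log^3H$ and $H$ is large.

**Step 2: The step $\tau=1$.** Let $\sigma^2=\beta_1/\alpha_1\le2H^{-c'}$, and let $\varphi$ be the standard Gaussian density. By Assumption 2.1(iii),
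$$\rho:=\int D_{\rm TV}\big(\pi^\star,\pi^\star(\cdot-\sigma e)\big)\varphi(e)\,de\le H^{c_0}\sigma\sqrt d\le H^{-16}.$$
The pair $(X_1/\sqrt{\alpha_1},e_1)$ has density $\pi^\star(x-\sigma e)\varphi(e)$. This is at distance $\rho$ from $\pi^\star(x)\varphi(e)$, and hence within $2\rho$ of the product of its own marginals. Thus
$$\mathbb E\,D_{\rm TV}\big(\mathrm{Law}(-e_1\mid\mathcal F_1),\mathcal N(0,I)\big)\le2\rho.\tag{15}$$
A maximal coupling given $\mathcal F_1$ produces $\zeta_1\sim\mathcal N(0,I)$, independent of $\mathcal F_1$, such that $b_1:=-e_1-\zeta_1$ is nonzero with probability at most $2\rho$. Then (14) holds for $\tau=1$, and $r_1:=\xi_1-\zeta_1=b_1-\mathbb E[b_1\mid\mathcal F_1]$. By Cauchy–Schwarz, $\mathbb E\|b_1\|^4\lesssim d^2\sqrt\rho\le H^{-6}$.

**Step 3: Conclusion.** Each $\zeta_\tau$ is conditionally centred by construction. Applying (14) successively for $\tau=1,\dots,H$ proves (a).

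In both the $L^4$ and $\psi_2$ norms, $r_\tau$ is at most twice as large as $b_\tau$. The fourth-moment bounds give $\sum_\tau\|r_\tau\|_{L^4}^2\lesssim H^{-3}$. Also $\|b_\tau\|_{\psi_2}^2\lesssim\kappa_\tau d$, where $\kappa_1=1$. The triangle inequality and Lemma C.1 prove (b).

Finally, $u_1^\star=\mathbb E[b_1\mid\mathcal F_1]$, so $\mathbb E\|u_1^\star\|\lesssim H^{-3/2}$. Together with (15) and $D_{\rm TV}(\mathcal N(0,I),\mathcal N(u,I))\le\|u\|/2$, this proves (c). ∎

The next bound is of the type proved by Benton et al. [2024]. We include a proof for our sampler.

**Lemma C.3 (Trajectory KL).** *For the marginal laws of $(X_1,\dots,X_H)$,*
$$D_{\rm KL}(\mathbb P^\star_{1:H}\|\mathbb P^{\theta^\star}_{1:H})\lesssim\frac{d\log^2H}H.$$
*If $\pi^\star$ has Fisher information $J$, then $D_{\rm KL}(\mathbb P^\star\|\mathbb P^{\theta^\star})\lesssim d\log^2H/H+JH^{-c'}$.*

*Proof.* Put $v_\tau=1/\bar\alpha_\tau-1$ with $v_0=0$, and $Z_\tau=X_\tau/\sqrt{\bar\alpha_\tau}=X_0+\sqrt{v_\tau}\epsilon_\tau$. Then $Z_\tau=Z_{\tau-1}+\sqrt{h_\tau}e_\tau$, where $h_\tau=v_\tau-v_{\tau-1}=\kappa_\tau v_\tau$.

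Let $J_\tau$ be the Fisher information of $Z_\tau$. Fisher information decreases under Gaussian smoothing, and $J_\tau\le d/v_\tau$. Also $\mathbb E\|u_\tau^\star\|^2=h_\tau J_\tau$.

Under $\mathbb P^{\theta^\star}$, the variable $-e_\tau=(\sqrt{\alpha_\tau}X_{\tau-1}-X_\tau)/\sqrt{\beta_\tau}$ is $\mathcal N(u_\tau^\star,I)$ given $X_\tau$. Under $\mathbb P^\star$, it has the same conditional mean and is marginally standard Gaussian. So step $\tau$ contributes
$$I(e_\tau;Z_\tau)-\tfrac12\mathbb E\|u_\tau^\star\|^2\le\tfrac12h_\tau(J_{\tau-1}-J_\tau)$$
to the chain rule. Here the mutual information is the difference of the entropies of $Z_\tau$ and $Z_{\tau-1}$, which is at most $h_\tau J_{\tau-1}/2$ by de Bruijn's identity.

For $\tau\ge2$, we have $h_\tau\le2\nu v_\tau$ and $h_\tau\le4\nu v_{\tau-1}$. Summation by parts gives
$$\sum_{\tau\ge2}h_\tau(J_{\tau-1}-J_\tau)\le2\nu\Big(v_1J_1+\sum_{\tau\ge2}h_\tau J_{\tau-1}\Big)\le2\nu d(1+4\nu H)\lesssim\frac{d\log^2H}H.$$
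By convexity, the initial term satisfies $D_{\rm KL}(p_H\|\mathcal N(0,I))\lesssim\bar\alpha_H(c_b^2+d)\lesssim1/H$. Step $\tau=1$ adds at most $v_1J/2\le JH^{-c'}$. ∎

**Lemma C.4 (From score error to policy error).** *For every $\theta\in\Theta$,*
$$D_{\rm TV}(\pi^\star,\pi^\theta)\lesssim\frac{d\log^3H}H+\mathcal E(\theta).$$

*Proof.* **Step 1: Exact scores.** We use Theorem 1 of Li and Yan [2024]. For this schedule and sampler, if $\mathbb E\|X_0\|$ is at most a fixed power of $H$, the laws of $X_1$ under $\mathbb P^\star$ and $\mathbb P^{\theta^\star}$ are within total variation $O(d\log^3H/H)$.

By Lemma C.2(c), the last transition adds $O(1/H)$. Projection onto $\mathcal A$ fixes $\pi^\star$ and cannot increase total variation. Hence $D_{\rm TV}(\pi^\star,\pi^{\theta^\star})\lesssim d\log^3H/H$.

**Step 2: Changing the scores.** Under $\mathbb P^{\theta^\star}$, each $\xi_\tau$ is standard Gaussian given $\mathcal F_\tau$. Write $V=V^\theta$ and $S=\sum_\tau\langle\Delta_\tau^\theta,\xi_\tau\rangle$. Then $d\mathbb P^\theta/d\mathbb P^{\theta^\star}=e^{S-V/2}$, so
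$$D_{\rm TV}(\pi^{\theta^\star},\pi^\theta)\le\mathbb E^{\theta^\star}(1-e^{S-V/2})_+\le\mathbb E^{\theta^\star}[1\wedge|S|]+\mathbb E^{\theta^\star}[1\wedge\sqrt V].$$
We now use the stopping argument of Lenglart [1977]. For $x>0$, keep only those terms of $S$ for which $\sum_{h\ge\tau}\|\Delta_h^\theta\|^2\le x^2$. This condition is $\mathcal F_\tau$-measurable. The resulting sum equals $S$ on $\{V\le x^2\}$ and has second moment at most $\mathbb E^{\theta^\star}[V\wedge x^2]$. Therefore
$$\mathbb P^{\theta^\star}(|S|>x)\le\mathbb P^{\theta^\star}(\sqrt V>x)+\mathbb E^{\theta^\star}[1\wedge(V/x^2)].$$
Integrating over $x\in(0,1)$ gives $\mathbb E^{\theta^\star}[1\wedge|S|]\le3\,\mathbb E^{\theta^\star}[1\wedge\sqrt V]$.

**Step 3: Changing the measure.** For densities $P$ and $P'$, we have $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$ and $\int(\sqrt{P'}-\sqrt P)^2\le D_{\rm KL}(P\|P')$. Since $V$ depends only on $X_1,\dots,X_H$,
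$$\mathbb E^{\theta^\star}[1\wedge\sqrt V]\le2\mathcal E(\theta)+2D_{\rm KL}(\mathbb P^\star_{1:H}\|\mathbb P_{1:H}^{\theta^\star}).$$
The KL divergence enters without a square root, so Lemma C.3 completes the proof. ∎

The last lemma combines the truncated-mean argument of Bubeck et al. [2013] with empirical thresholds, as in Lugosi and Mendelson [2021].

**Lemma C.5 (Winsorized importance sampling).** *In the setting of Theorem 4.1, fix at most $|\tilde\Theta|$ functions $f$ of the trajectory with $|f|\le1$. With probability at least $1-\delta$, all of them satisfy*
$$|\hat{\mathbb E}f-\mathbb Ef|\lesssim m+\sqrt{\Lambda/N'},\qquad m:=\chi_q(\Lambda/N)^{1-1/q}.$$

*Proof.* Rescaling the weights does not change $\hat{\mathbb E}$, so we may assume they are normalized. If $\chi_q=0$, the claim follows from Hoeffding's inequality, so assume $0<\chi_q<\infty$. Define
$$M=\chi_q(N/\Lambda)^{1/q},\qquad y=\operatorname{clip}_M(w-1),\qquad Y=(|w-1|-M)_+,$$
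and write $y_j,Y_j$ for their values at $a_j$. Then $M\Lambda/N=m$, $\mathbb E_{\tilde p}Y\le m$ and $\mathbb E_{\tilde p}y^2\le Mm$.

**Step 1: A fixed threshold.** Apply Bernstein's inequality and a union bound, and add the truncation bias $\mathbb E_{\tilde p}Y$. With probability at least $1-\delta/4$, all the given $f$ and also $f\equiv1$ satisfy
$$\Big|\frac1N\sum_{j\le N}y_jf(j)-\mathbb E_{\tilde p}[(w-1)f]\Big|\lesssim\sqrt{\frac{Mm\Lambda}N}+\frac{M\Lambda}N+m=3m.\tag{16}$$

**Step 2: The empirical thresholds.** Put $t=e^2Nm/k$. By Markov's inequality, the probability that at least $k$ of $Y_1,\dots,Y_N$ exceed $t$ is at most $\binom Nk(m/t)^k\le e^{-k}$. Also $\mathbb E_{\tilde p}e^{(Y\wedge t)/t}\le1+2m/t$. So, outside a second event of probability at most $e^{-k}$,
$$\sum_{j\le N}(Y_j\wedge t)\le2Nm+kt.$$
The two bad events have total probability at most $\delta/4$.

Outside them, $|\omega_j-1|\le M+t$ for every $j$. If the $j$-th weight was not modified, then $|\omega_j-1-y_j|=Y_j=Y_j\wedge t$. For each of the at most $2k$ modified weights, $|\omega_j-1-y_j|\le2M+t$. Since $k\le2\Lambda$,
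$$\frac1N\sum_{j\le N}|\omega_j-1-y_j|\le2m+\frac{3kt+4kM}N\lesssim m.\tag{17}$$

**Step 3: Conclusion.** Decompose the error as
$$\begin{aligned}\hat{\mathbb E}f-\mathbb Ef={}&\Big(\frac1N\sum_{j\le N}(\omega_j-1)f(j)-\mathbb E_{\tilde p}[(w-1)f]\Big)\\&+\Big(\frac{\sum_{j\le N}\omega_jf(j)}{\sum_{j\le N}\omega_j}-\frac1N\sum_{j\le N}\omega_jf(j)\Big)+\Big(\frac1{N'}\sum_{j\le N'}f(j)-\mathbb E_{\tilde p}f\Big).\end{aligned}$$
The first bracket is $O(m)$ by (16) and (17). The second is at most $|\frac1N\sum_{j\le N}\omega_j-1|$ in absolute value, which is $O(m)$ by the case $f\equiv1$. By Hoeffding's inequality and a union bound, the third is $O(\sqrt{\Lambda/N'})$ for all the given $f$ with probability at least $1-\delta/4$. ∎
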